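\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hp}{\hat p}
\newcommand{\one}{\mathbf{1}}

\title{Sample-Optimal Learning of Ising Models and\\ Markov Random Fields in Sequential Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many observations are needed to learn the interactions among $N$ binary units. At each time step the outcomes follow an Ising model of width at most $\lambda$, whose external field may depend on earlier outcomes and on adaptively chosen treatments. Independent samples are a special case. We give a polynomial-time method that estimates every coupling to accuracy $\varepsilon$ from a single trajectory of length $O(e^{4\lambda}\varepsilon^{-2}\log(N+\lambda))$. For $\lambda\le N$ this is optimal up to a universal constant, even for independent samples. Earlier guarantees for this class scale as $\varepsilon^{-4}$, and the best possible exponent of $e^{\lambda}$ was known only to lie between $1$ and $4$ on graphs of bounded degree. For Markov random fields of order $r$, the same method learns all maximal interactions at the optimal sample size, with $e^{2r\lambda}$ in place of $e^{4\lambda}$. The method treats the units outside an interaction as confounders, forecasts their effect sequentially, and cancels the forecast error to first order. It needs no bound on degrees and no mixing condition.
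\end{abstract}

\section{Introduction}

Methods for causal inference under outcome interference commonly take the network of interactions as given \cite{PDS,TFS}. When the network is unknown, it has to be learned from the outcomes, and one would like to know how long the system must be observed.

For example, suppose we record each week which of $N$ individuals are sick, and ask whether $i$ and $j$ affect each other directly. Their outcomes may be correlated because of common contacts, last week's infections, or a vaccination campaign that responded to those infections. From the point of view of the pair, all of these are confounders. They may be numerous and individually weak, so there is little hope of estimating each of their effects well enough to subtract it.

For independent samples this is the problem of learning an Ising model. The standard assumption bounds the \emph{width} $\lambda$, the total absolute weight of the terms involving any one unit. Efficient algorithms then recover all couplings to accuracy $\varepsilon$ from $e^{O(\lambda)}\varepsilon^{-4}\log N$ samples \cite{KM,WSD,VML,GM}. Two gaps have remained. The first is between $\varepsilon^{-4}$ and the parametric scaling $\varepsilon^{-2}$; see \cite{WSD}. The second concerns the constant $\gamma$ in the factor $e^{\gamma\lambda}$. Even on graphs of bounded degree, its optimal value has only been located in $[1,4]$ \cite{SW,LVMC}, and the efficient estimator of \cite{VMLC} has $\gamma=6$.

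\textbf{Contributions.} We close both gaps. The sample complexity of learning the couplings of an Ising model of width $\lambda\le N$, with failure probability $\delta$, is
\[
\Theta\left(\frac{e^{4\lambda}}{\varepsilon^2}\log\frac N\delta\right),
\]
and it is attained in polynomial time. For Markov random fields (MRFs) of order $r$ the answer is $\Theta_r(e^{2r\lambda}\varepsilon^{-2}\log(N/\delta))$. The upper bounds hold for one dependent trajectory, and they tolerate unstructured latent confounders of root mean square size $T^{-1/4}$, where $T$ is the length of the trajectory. The exponent $4$ remains necessary for graph recovery without external fields. We also give a faster variant, which for Ising models takes $O(N^2)$ operations per independent sample and keeps the optimal dependence on $\varepsilon$ and $N$.

Our sequential model follows that of Paschalidis, Daskalakis and Shah \cite{PDS}. They fold treatments, past outcomes and confounders into a time-varying external field. They then control a sum of conditional losses through a martingale whose variance is dominated by its drift. We use a similar martingale bound for a block of two (or $r$) units, and fold \emph{all the other units} into the field as well. The field then only has to be forecast, and its coefficients need not be identified. Each forecast is fitted on earlier time steps, so an inverse probability correction makes the error in the coupling quadratic in the forecast error. This gives $\varepsilon^{-2}$. The exact dependence on $\lambda$ comes from a second observation: at most one configuration of the block is as rare as $e^{-2r\lambda}$, and its probability is determined by the other configurations together with the coupling being estimated.

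\subsection{Related Works}

\textbf{Learning Ising Models and Markov Random Fields.} Santhanam and Wainwright \cite{SW} gave information-theoretic bounds for zero-field models of degree $d$ with couplings of size at most $\beta$, for which $\lambda=\beta d$. Bresler \cite{Bresler} gave an efficient algorithm for all graphs of bounded degree, with a doubly exponential sample size. Interaction screening \cite{VMLC,LVMC} attains $\varepsilon^{-2}$ at the cost of a polynomial in $d$. Under a width bound, $d$ can be as large as $\lambda/\varepsilon$ in graph recovery and is unrestricted in parameter estimation. Klivans and Meka \cite{KM} removed the degree bound using multiplicative weights, and obtained $e^{O(r\lambda)}\varepsilon^{-4}\log N$ for MRFs of fixed order $r$, up to logarithmic factors in $1/\varepsilon$. The same power of $\varepsilon$ appears for logistic regression \cite{WSD} and generalized interaction screening \cite{VML}. Table \ref{tab:comp} summarizes the Ising case.

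\begin{table}[hbt]
\centering
\begin{tabular}{lll}
\toprule
 & Class & Samples \\
\midrule
Interaction screening \cite{VMLC} & degree $d$ & $\mathrm{poly}(d)\,e^{6\lambda}\varepsilon^{-2}\log N$\\
Logistic regression \cite{WSD} & width $\lambda$ & $\lambda^2e^{12\lambda}\varepsilon^{-4}\log N$\\
Further analyses \cite{VML,GM} & width $\lambda$ & $e^{O(\lambda)}\varepsilon^{-4}\log N$\\
Theorems \ref{thm:main} and \ref{thm:lower} & width $\lambda$ & $\Theta(e^{4\lambda}\varepsilon^{-2}\log N)$\\
\bottomrule
\end{tabular}
\caption{Sample sizes of polynomial-time methods for Ising models, for $\lambda\le N$ and constant failure probability.}
\label{tab:comp}
\end{table}

\textbf{Sequential Data and Latent Confounding.} The model of \cite{PDS} has a known network, satisfies Dobrushin's condition, and includes a low-rank latent field. It builds on estimation from a single sample \cite{Chatterjee,DDDK}. The representation of confounders as external fields also appears in \cite{SDSW}. Gaitonde and Mossel \cite{GM} used martingale methods to extend logistic regression to dependent data, including Glauber dynamics, again with the scaling $\varepsilon^{-4}$.

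\textbf{Bias Correction and Other Ingredients.} Our last step is a one-step estimator of augmented inverse probability type \cite{RRZ}. Doubly robust estimators of a conditional odds ratio were developed in \cite{Chen,TRR}, and fitting the nuisance on earlier observations is the device of online one-step estimation \cite{LvdL}. Bias-corrected edge estimates are known under sparsity assumptions \cite{RSZZ,YNL}. Our forecasts apply exponentiated gradient updates \cite{KW}, as in \cite{KM}, to the minimum probability flow loss of a block \cite{SBD}. For a single unit this loss is that of interaction screening. Our pilot estimate adapts minimum distance selection \cite{Yatracos} to relative errors. What is new is the analysis showing that these tools, suitably combined, lose nothing in $\varepsilon$ or $\lambda$. Its central step is Lemma \ref{lem:curv}.

\section{Setup}

We observe $N$ units over $T$ time steps. Their outcomes at time $t$ are $\x^{(t)}\in\{-1,1\}^N$. Each step also has an observed context $\z^{(t)}\in[-1,1]^P$, with $P\ge0$, and a latent field $\alpha^{(t)}\in\mathbb R^N$. There is a filtration $(\G_t)$ such that $\x^{(t)}$ is $\G_t$-measurable, while $\z^{(t)}$ and $\alpha^{(t)}$ are $\G_{t-1}$-measurable. Contexts and latent fields may therefore respond to the past in any way.

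Fix an order $r\ge2$ and a failure probability $\delta\in(0,1/2]$, and assume $N\ge2$. Throughout, $c$ and $C$ denote positive constants that depend only on $r$ and may change between occurrences.

\noindent\textbf{Model.} Put $n=N+P$ and $\y=(\x,\z)\in[-1,1]^n$. For $M\subseteq[n]$ write $y^M=\prod_{j\in M}y_j$. We assume that
\begin{equation}\label{eq:model}
\mathbb P\big(\x^{(t)}=\x\mid\G_{t-1}\big)\propto
\exp\Big(f_\theta(\x,\z^{(t)})+\sum_{i=1}^N\alpha_i^{(t)}x_i\Big),
\qquad
f_\theta(\y)=\sum_{M\subseteq[n],\ |M|\le r}\theta_M\,y^M ,
\end{equation}
where $\theta$ is unknown. With $P=0$ and $\alpha=0$, the data are independent samples from an MRF of order $r$, and $r=2$ is the Ising model. If $r=2$ and $\z^{(t)}$ lists the treatments and $\x^{(t-1)}$, then \eqref{eq:model} contains the transition law of \cite{PDS}, now with an unknown network and unit-specific effects.

\noindent\textbf{Estimands.} Call $S\subseteq[N]$ \emph{maximal} if $2\le|S|\le r$ and $\theta_M=0$ for all $M\supsetneq S$. We allow $\theta_S=0$. Every set of size $r$ is maximal, so in an Ising model every pair is. The goal is to estimate $\theta_S$ for all maximal $S$ simultaneously, without being told which sets are maximal. The \emph{interaction graph} joins two units if they belong to a common $M$ with $\theta_M\ne0$.

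\noindent\textbf{Conditions for Identification, Estimation.} Our main assumption is the usual one.

\begin{assumption}\label{ass:width}
For a known $\lambda>0$, we have $\sum_{M\ni i}|\theta_M|\le\lambda$ for every $i\in[N]$.
\end{assumption}

We write
\[
R=e^{r\lambda},\qquad L=\log\frac{n+\lambda}{\delta}.
\]
The second assumption is vacuous when there is no latent field.

\begin{assumption}\label{ass:latent}
Almost surely, $\max_t|\alpha_i^{(t)}|\le1$ and $\frac1T\sum_{t}(\alpha_i^{(t)})^2\le\sqrt{L/T}$ for every $i\in[N]$.
\end{assumption}

A bound of this kind is necessary for unstructured confounders. If two non-interacting units share a field $\pm a$ with a fresh random sign at each step, their law is exactly that of an Ising pair with $\tanh\theta_{12}=\tanh^2a$. Larger confounders can be handled when they have structure. For instance, including the indicators $\one\{t\ge s\}$, $s\in[T]$, in the context absorbs any deterministic drifting field. The price is that its initial size and total variation are added to $\lambda$.

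For a set $S\subseteq[N]$, call $\sigma\in\{-1,1\}^S$ a \emph{cell}. Let $q=2^{|S|}$, $\chi(\sigma)=\prod_{i\in S}\sigma_i$, and
\[
p_t(\sigma)=\mathbb P\big(\x_S^{(t)}=\sigma\mid\G_{t-1},\x_{-S}^{(t)}\big).
\]

\begin{proposition}\label{prop:id}
Let Assumptions \ref{ass:width} and \ref{ass:latent} hold, and let $S$ be maximal. At every time $t$,
\begin{equation}\label{eq:id}
\theta_S=\frac1q\sum_\sigma\chi(\sigma)\log p_t(\sigma).
\end{equation}
Every cell has $p_t(\sigma)\ge cR^{-2}$, and all cells but at most one have $p_t(\sigma)\ge ce^{2\lambda}R^{-2}$.
\end{proposition}

The proof is in Appendix \ref{app:id}. For a pair, \eqref{eq:id} says that $4\theta_S$ is the log odds ratio of a $2\times2$ table. The table changes at every step, and we see only one draw from it.

\section{Main Results: Learning Algorithm, Guarantees}\label{sec:main}

We describe the estimator for one set $S$. It is run for every $S\subseteq[N]$ with $2\le|S|\le r$. We split the trajectory into two consecutive halves of length $m=\lfloor T/2\rfloor$, and set
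\[
\eta=\sqrt{L/m},\qquad \tau=R\eta .
\]
The final error will be of order $\tau$.

\noindent\textbf{Sequential Forecasts.} A \emph{run} on one half of the data is specified by a center $\vartheta\in[-\lambda,\lambda]$ and a tolerance $\omega\in(0,1]$. Let $\M$ be the family of sets $M\subseteq[n]$ of size at most $r$ that meet $S$ but do not contain it. For $M\in\M\cup\{S\}$, let $\phi_{t,M}(\sigma)$ be the value of $y^M$ at $(\x^{(t)},\z^{(t)})$ after $\x_S^{(t)}$ is replaced by $\sigma$. The run keeps a weight vector $w_t$ indexed by $\M\cup\{S\}$. At time $t$ it forms the forecast
\[
\hp_t(\sigma)\propto\exp\langle w_t,\phi_t(\sigma)\rangle
\]
and then the vector
\begin{equation}\label{eq:grad}
g_t=\sum_\sigma\sqrt{\frac{\hp_t(\sigma)}{\hp_t(\x_S^{(t)})}}\,\Big(\phi_t(\sigma)-\phi_t(\x_S^{(t)})\Big).
\end{equation}
This is the gradient in $w_t$ of the conditional loss $2\sum_\sigma(\hp_t(\sigma)/\hp_t(\x_S^{(t)}))^{1/2}$. Let $G_t$ be the sum of the earlier gradients of the run, and let $B=r\lambda-|\vartheta|+\omega$. The weights are
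\begin{equation}\label{eq:weights}
w_{t,S}=\vartheta-\omega\tanh(\eta G_{t,S}),\qquad
w_{t,M}=-B\,\frac{\sinh(\eta G_{t,M})}{\sum_{M'\in\M}\cosh(\eta G_{t,M'})}\quad(M\in\M).
\end{equation}
Thus the coefficient of interest stays within $\omega$ of $\vartheta$, and the other coefficients stay in an $\ell_1$ ball of radius $B$.

\noindent\textbf{Estimating the Interaction.} On the first half, perform one run with tolerance $\sqrt\tau$ for each center in the grid $\mathcal V=\sqrt\tau\,\mathbb Z\cap[-\lambda,\lambda]$. Denote its forecasts by $\hp_t^{\vartheta}$. Define
\begin{equation}\label{eq:pilot}
W(\vartheta,\vartheta')=\frac1m\sum_{t=1}^m\sum_\sigma
\operatorname{sign}\big(\hp_t^{\vartheta}(\sigma)-\hp_t^{\vartheta'}(\sigma)\big)\,
\frac{\hp_t^{\vartheta}(\sigma)-\one\{\x_S^{(t)}=\sigma\}}{\hp_t^{\vartheta}(\sigma)+\hp_t^{\vartheta'}(\sigma)} .
\end{equation}
The \emph{pilot} $\hat\vartheta$ is a minimizer over $\vartheta\in\mathcal V$ of $\max_{\vartheta'\in\mathcal V}W(\vartheta,\vartheta')$.

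On the second half, perform one run with center $\hat\vartheta$ and tolerance $C_1\sqrt\tau$, where $C_1$ is the constant of Lemma \ref{lem:pilot}. Using its forecasts, output
\begin{equation}\label{eq:est}
\hat\theta_S=\frac1{mq}\sum_{t=m+1}^{2m}
\left(\sum_\sigma\chi(\sigma)\log\hp_t(\sigma)+\frac{\chi(\x_S^{(t)})}{\hp_t(\x_S^{(t)})}\right).
\end{equation}
The first term substitutes the forecast into \eqref{eq:id}. The second cancels the resulting error to first order.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:width} and \ref{ass:latent} hold, and let $\varepsilon\in(0,1]$. If
\[
T\ge C\,\frac{e^{2r\lambda}}{\varepsilon^2}\log\frac{n+\lambda}{\delta},
\]
then with probability at least $1-\delta$ we have $|\hat\theta_S-\theta_S|\le\varepsilon$ for all maximal $S$. The estimates are computed with $O_r(n^{2r-1}T^{3/2})$ arithmetic operations and evaluations of elementary functions.
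\end{theorem}

The proof is in Appendix \ref{app:main}. Graph recovery follows under the non-degeneracy condition of \cite{KM}.

\begin{corollary}\label{cor:graph}
Suppose in addition that $r=2$ or $P=0$, and that $|\theta_S|>2\varepsilon$ for every maximal $S$ with $\theta_S\ne0$. Join two units if they lie in a common $S$ with $|\hat\theta_S|>\varepsilon$. On the event of Theorem \ref{thm:main}, the result is the interaction graph.
\end{corollary}

Indeed, every edge lies in a maximal set with a nonzero coefficient. Conversely, every set of at most $r$ units that contains a non-edge is maximal and has coefficient zero.

Theorem \ref{thm:main} fits separate forecasts for each set. Sharing them gives an algorithm whose cost per time step is $O_r(n^r)$, with a larger exponent in $\lambda$. The proof is in Appendix \ref{app:fast}.

\begin{theorem}\label{thm:fast}
Under Assumptions \ref{ass:width} and \ref{ass:latent}, there is an estimator using $O_r(n^rT)$ operations that has the accuracy guarantee of Theorem \ref{thm:main} whenever $T\ge Ce^{10r\lambda}\varepsilon^{-2}L$.
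\end{theorem}

\noindent\textbf{Optimality.} The following lower bounds apply to all estimators, regardless of running time.

\begin{theorem}\label{thm:lower}
Suppose the samples are independent, with $P=0$ and $\alpha=0$, and let $\delta\le1/4$.
\begin{enumerate}
\item[(a)] Let $N>r$ and $\varepsilon\le2^{-r-1}\min\{1,\lambda\}$. An estimator that has the guarantee of Theorem \ref{thm:main}, or that of Corollary \ref{cor:graph}, for all models of order $r$ and width at most $\lambda$ requires
\[
T\ge c\,\frac{e^{2r\lambda}}{\varepsilon^2}\log\frac N\delta .
\]
\item[(b)] Let $N>d\ge4$, $\beta(d-3)\ge\log d$ and $\varepsilon\le\min\{1,\beta/2\}$. Consider Ising models with no external field and degree at most $d$, whose nonzero couplings have absolute value in $[\varepsilon,\beta]$. Recovering the graph with probability at least $1-\delta$ over this class requires
\[
T\ge c\,\frac{e^{\beta(4d-6)}}{\varepsilon^2}\log\frac{\lfloor N/(d+1)\rfloor}{\delta}.
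\]
\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{app:lower}, is a standard testing argument. Part (a) matches Theorem \ref{thm:main} up to a constant when $\lambda\le N$. The class in part (b) has width at most $\beta d$, so Corollary \ref{cor:graph} learns it with the factor $e^{4\beta d}$. By part (b), no bound of the form $e^{\gamma\beta d}$ with $\gamma<4$ can hold for all $d$. The exponent left undetermined in \cite{SW,LVMC} is therefore $4$.

\section{Limitations}

For Ising models, the sample-optimal estimator takes time cubic in $n$. We do not know whether the exponent $4$ can be reached in quadratic time. We treat binary outcomes, do not track the dependence of the constants on $r$, and report no experiments. All units are redrawn at each step of \eqref{eq:model}, so single-site Glauber dynamics is not covered. Assumption \ref{ass:latent} also excludes the low-rank latent fields of constant size studied in \cite{PDS}, unless the context approximates their time factors.

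\section{Conclusion}

We determined the sample complexity of learning Ising models and MRFs of bounded width, up to a constant depending only on the order. The optimum is attained in polynomial time, and a single trajectory with feedback is no harder in the worst case than independent samples. The proof views each interaction as an effect confounded by the rest of the system, and shows that sequential forecasts of the confounding are accurate enough to remove it.

\appendix

\section{Identifiability}\label{app:id}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Since $S$ is maximal, the terms of $f_\theta$ that depend on $\x_S$ are indexed by $\M\cup\{S\}$. Restricting $\theta$ to these indices, we have
\begin{equation}\label{eq:block}
p_t(\sigma)\propto\exp\big(\langle\theta,\phi_t(\sigma)\rangle+a_t(\sigma)\big),
\qquad a_t(\sigma)=\sum_{i\in S}\alpha_i^{(t)}\sigma_i .
\end{equation}
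Every term of $\log p_t$ other than $\theta_S\chi(\sigma)$ omits some coordinate of $\sigma$; for the terms of $a_t$ this uses $|S|\ge2$. Such terms are orthogonal to $\chi$, which gives \eqref{eq:id}.

A most likely cell has probability at least $2^{-r}$. Flipping one coordinate changes $\log p_t$ by at most $2(\lambda+1)$. Every cell is within $r$ flips of the most likely one, and all but at most one are within $r-1$ flips. The two lower bounds follow.
\end{proof}

The bound $p_t\ge cR^{-2}$ did not use maximality.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The proof has three steps. First, a run forecasts well if its center is close to $\theta_S$. Second, the pilot finds such a center. Third, the correction in \eqref{eq:est} turns good forecasts into an accurate estimate. We state the three results, deduce the theorem, and then prove them in order.

Fix a maximal set $S$ and one half of the trajectory, reindexed as $t=1,\dots,m$. Statements about the second half are conditional on the history at the end of the first. We assume throughout that $\tau$ is smaller than a sufficiently small constant depending on $r$. The hypothesis on $T$ guarantees this. Put
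\[
\Lambda=1+\lambda,\qquad u=(r+2)L .
\]
Since $e^L\ge4$, we have $e^{-u}\le\delta N^{-r}/16$.

Call a forecast $\hp_t$ \emph{admissible} if it is a probability vector determined by $\G_{t-1}$ and $\x_{-S}^{(t)}$, with all entries at least $2^{-r}e^{-4}R^{-2}$. The forecasts of every run are admissible, because $\|w_t\|_1\le|\vartheta|+\omega+B\le r\lambda+2$. We measure their error by
\[
\rho_t(\sigma)=\frac{p_t(\sigma)}{\hp_t(\sigma)},\qquad
\Delta_t(\sigma)=\log\rho_t(\sigma),\qquad
b_t=\sum_\sigma\big(\rho_t(\sigma)-1-\Delta_t(\sigma)\big).
\]
Write $\E_t$ for expectation given $\G_{t-1}$, and $\E_t^S$ for expectation given both $\G_{t-1}$ and $\x_{-S}^{(t)}$. Let $\bar b=\frac1m\sum_t\E_tb_t$.

The inequality $\log\rho\le2(\sqrt\rho-1)$ gives $\rho-1-\log\rho\ge(\sqrt\rho-1)^2$. Hence admissible forecasts satisfy
\begin{equation}\label{eq:moments}
\begin{gathered}
\E_t^S\frac1{\hp_t(\x_S^{(t)})}=\sum_\sigma\rho_t(\sigma)\le C(1+b_t),\qquad
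\E_t^S\frac1{\hp_t(\x_S^{(t)})^2}\le CR^2(1+b_t),\\
\sum_\sigma|\rho_t(\sigma)-1|\le C\big(b_t+\sqrt{b_t}\big).
\end{gathered}
\end{equation}

\begin{lemma}[Forecast Bound]\label{lem:forecast}
Fix a run with $|\vartheta-\theta_S|\le\omega\le1$. With probability at least $1-e^{-u}$, it satisfies $\bar b\le C(\omega^2+\tau)$.
\end{lemma}

\begin{lemma}[Pilot Bound]\label{lem:pilot}
There is a constant $C_1$, depending only on $r$, such that $|\hat\vartheta-\theta_S|\le C_1\sqrt\tau$ with probability at least $1-2e^{-u}$.
\end{lemma}

\begin{lemma}[Correction Bound]\label{lem:correct}
For any sequence of admissible forecasts, the average \eqref{eq:est} satisfies $|\hat\theta_S-\theta_S|\le C(\bar b+\tau)$ with probability at least $1-2e^{-u}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on the first half and suppose that the event of Lemma \ref{lem:pilot} holds. The run on the second half then satisfies the hypothesis of Lemma \ref{lem:forecast} with $\omega=C_1\sqrt\tau\le1$. Lemmas \ref{lem:forecast} and \ref{lem:correct} give $|\hat\theta_S-\theta_S|\le C\tau$. This is at most $\varepsilon$ when the constant in the theorem is large enough. The failure probability is at most $5e^{-u}$ for each of at most $N^r$ sets, and so at most $\delta$ in total.

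A run costs $O_r(n^{r-1}T)$ operations, since $|\M|\le rn^{r-1}$. The comparisons \eqref{eq:pilot} cost $O_r(|\mathcal V|^2T)$. Finally,
\[
|\mathcal V|\le1+2\lambda R^{-1/2}(m/L)^{1/4}\le CT^{1/4}.
\]
Summing over $S$ gives the stated running time.
\end{proof}

\subsection{Accuracy of the Forecasts}

The loss behind \eqref{eq:grad} has a natural drift term. Suppress $t$, and use a prime to denote evaluation at $\sigma'$ in place of $\sigma$. Define
\begin{equation}\label{eq:Q}
Q=\sum_{\sigma,\sigma'}\sqrt{pp'}\,(\Delta-\Delta')\sinh\frac{\Delta-\Delta'}2
=\frac12\sum_{\sigma,\sigma'}\sqrt{\hp\,\hp'}\,(\rho-\rho')\log\frac{\rho}{\rho'} .
\end{equation}
The two expressions agree because $p=\hp\rho$, and every summand is nonnegative. Let $\bar Q=\frac1m\sum_t\E_tQ_t$.

Lemma \ref{lem:curv} bounds $b_t$ by $Q_t$, and Lemma \ref{lem:drift} bounds $\bar Q$. The second bound loses a factor $\Lambda$, which comes from the radius of the $\ell_1$ ball. The first gains it back.

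\begin{lemma}[Curvature]\label{lem:curv}
Every admissible forecast satisfies
\begin{equation}\label{eq:jensen}
\sum_\sigma\sqrt{\hp}\,(\rho-1)\log\rho\le2Q .
\end{equation}
If it comes from a run with $|\vartheta-\theta_S|\le\omega\le1$, then
\[
b\le C\Big(\omega^2+\frac{RQ}{\Lambda}\Big).
\]
\end{lemma}

\begin{proof}
In the second expression of \eqref{eq:Q}, bound $\sqrt{\hp'}$ from below by $\hp'$. The function $s\mapsto(\rho-s)\log(\rho/s)$ is convex, and $\sum_{\sigma'}\hp'\rho'=1$. Jensen's inequality gives \eqref{eq:jensen}.

\textit{Step 1: All cells but one.} For every cell,
\[
\sqrt{\hp}\,(\rho-1)\log\rho=2\sqrt p\,\Delta\sinh(\Delta/2)\ge\sqrt p\,\Delta^2 .
\]
Let $\sigma^\ast$ be a cell of smallest true probability, and put $v=\sum_{\sigma\ne\sigma^\ast}|\Delta(\sigma)|$. By Proposition \ref{prop:id}, every $\sigma\neq\sigma^\ast$ has $\sqrt p\ge ce^\lambda/R$. So \eqref{eq:jensen} yields
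\begin{equation}\label{eq:v}
v^2\le Ce^{-\lambda}RQ .
\end{equation}

\textit{Step 2: The remaining cell.} The argument for \eqref{eq:id} also gives $\frac1q\sum_\sigma\chi\log\hp=w_S$. Therefore $|\sum_\sigma\chi\Delta|=q|\theta_S-w_S|\le2q\omega$. It follows that every cell, including $\sigma^\ast$, satisfies
\begin{equation}\label{eq:all}
|\Delta|\le2q\omega+v .
\end{equation}

\textit{Step 3: Bounding each term of $b$.} Suppose first that $\Delta\le\Lambda/2$. We use $e^\Delta-1-\Delta\le\Delta^2\max\{1,e^\Delta\}$ together with \eqref{eq:all}. If $v\le1$, the term is at most $C(\omega^2+v^2)$. If $v>1$, it is at most $Cv^2e^{\Lambda/2}$. By \eqref{eq:v}, in both cases it is at most
\[
C\big(\omega^2+e^{-\lambda/2}RQ\big)\le C\big(\omega^2+RQ/\Lambda\big).
\]
Suppose next that $\Delta>\Lambda/2$. Then
\[
\rho-1-\Delta\le\frac2\Lambda(\rho-1)\log\rho\le\frac{CRQ}{\Lambda},
\]
by \eqref{eq:jensen} and $\sqrt{\hp}\ge c/R$. Summing over the $q\le2^r$ cells completes the proof.
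\end{proof}

\begin{lemma}[Drift Bound]\label{lem:drift}
Fix a run with $|\vartheta-\theta_S|\le\omega\le1$. With probability at least $1-e^{-u}$,
\[
\bar Q\le C\Lambda\eta\,(1+\bar b).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:grad}, $\|g_t\|_\infty\le C\hp_t(\x_S^{(t)})^{-1/2}$. Admissibility and \eqref{eq:moments} give
\begin{equation}\label{eq:gbounds}
\|g_t\|_\infty\le CR,\qquad \E_t^S\|g_t\|_\infty^2\le C(1+b_t).
\end{equation}

\textit{Step 1: A pathwise upper bound.} Assumption \ref{ass:width} implies $\sum_{M\in\M}|\theta_M|\le r\lambda-|\theta_S|\le B$. Apply Lemma \ref{lem:regret} to the coordinates in $\M$ with radius $B$. Apply it again to the single coordinate $w_{t,S}-\vartheta$ with radius $\omega$. Since $B+\omega\le r\Lambda$ and $\log(2|\M|)\le CL$, the variables
\[
Y_t=\langle g_t,w_t-\theta\rangle-r\Lambda\eta\|g_t\|_\infty^2
\]
satisfy
\begin{equation}\label{eq:path}
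\sum_tY_t\le C\Lambda L/\eta=C\Lambda\eta m .
\end{equation}

\textit{Step 2: Passing to conditional means.} We have $\|w_t-\theta\|_1\le2r\Lambda$ and $\eta\|g_t\|_\infty\le C\tau\le1$. Hence $|Y_t|\le3r\Lambda\|g_t\|_\infty$. With $\mu=\eta/\Lambda$, this gives $\mu|Y_t|\le C\tau\le1$. Apply Lemma \ref{lem:mart} to $-Y_t$, and use \eqref{eq:gbounds} and \eqref{eq:path}. With probability at least $1-e^{-u}$,
\[
\sum_t\E_tY_t\le\sum_tY_t+\mu\sum_t\E_tY_t^2+\frac u\mu\le C\Lambda\eta m(1+\bar b).
\]
Using \eqref{eq:gbounds} once more, we obtain
\begin{equation}\label{eq:meanregret}
\frac1m\sum_t\E_t\langle g_t,w_t-\theta\rangle\le C\Lambda\eta(1+\bar b).
\end{equation}

\textit{Step 3: Computing the drift.} Suppress $t$. By \eqref{eq:block}, $\langle w-\theta,\phi(\sigma)\rangle$ equals $a(\sigma)-\Delta(\sigma)$ up to a constant independent of $\sigma$. Moreover, $p\sqrt{\hp'/\hp}=\sqrt{pp'}\,e^{(\Delta-\Delta')/2}$. Symmetrizing in $\sigma$ and $\sigma'$ gives
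\[
\E^S\langle g,w-\theta\rangle
=\sum_{\sigma,\sigma'}\sqrt{pp'}\,\big[(\Delta-\Delta')-(a-a')\big]\sinh\frac{\Delta-\Delta'}2 .
\]
For real $s$ and $y$ we have
\[
|y\sinh(s/2)|\le\tfrac12s\sinh(s/2)+y\sinh y,
\]
as one sees by comparing $|y|$ with $|s|/2$. Take $s=\Delta-\Delta'$ and $y=a-a'$, and note that $|y|\le2\sum_{i\in S}|\alpha_i|\le2r$. This gives
\[
\E^S\langle g,w-\theta\rangle\ge\frac Q2-C\sum_{i\in S}\alpha_i^2 .
\]
The latent field is $\G_{t-1}$-measurable. By Assumption \ref{ass:latent}, the time average of the last term is at most $C\sqrt{TL}/m\le C\eta$. Combining this with \eqref{eq:meanregret} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:forecast}]
On the event of Lemma \ref{lem:drift}, Lemma \ref{lem:curv} gives
\[
\bar b\le C\omega^2+CR\bar Q/\Lambda\le C\omega^2+C\tau(1+\bar b).
\]
Since $\tau$ is small, the term $C\tau\bar b$ can be absorbed into the left side.
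\end{proof}

\subsection{Accuracy of the Pilot}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Fix $\vartheta^\ast\in\mathcal V$ with $|\vartheta^\ast-\theta_S|\le\sqrt\tau$. In this proof, $\rho_t$ and $b_t$ refer to its run. By Lemma \ref{lem:forecast}, $\bar b\le C\tau$ with probability at least $1-e^{-u}$.

\textit{Step 1: The good run passes every comparison.} Fix $\vartheta'\in\mathcal V$. The $t$-th summand of $W(\vartheta^\ast,\vartheta')$ has the form
\[
Y_t=\sum_\sigma\nu_t(\sigma)\left(1-\frac{\one\{\x_S^{(t)}=\sigma\}}{\hp_t^{\vartheta^\ast}(\sigma)}\right),
\]
where $|\nu_t|\le1$ and $\nu_t$ is determined by $\G_{t-1}$ and $\x_{-S}^{(t)}$. By \eqref{eq:moments},
\[
|Y_t|\le CR^2,\qquad
\E_t^SY_t\le C\big(b_t+\sqrt{b_t}\big),\qquad
\E_t^SY_t^2\le CR^2(1+b_t).
\]
Apply Lemma \ref{lem:mart} with $\mu=\sqrt\tau/R^2$ and with $u+\log|\mathcal V|$ in place of $u$. By a union bound and Jensen's inequality, with probability at least $1-e^{-u}$,
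\[
\max_{\vartheta'}W(\vartheta^\ast,\vartheta')
\le C\big(\bar b+\sqrt{\bar b}\big)+C\sqrt\tau(1+\bar b)+\frac{R^2(u+\log|\mathcal V|)}{m\sqrt\tau}.
\]
Here $R^2/m=\tau^2/L$ and $\log|\mathcal V|\le L+\log(1/\tau)$. So the right side is at most $C\sqrt\tau$ when $\bar b\le C\tau$.

\textit{Step 2: Distant runs cannot both pass.} In $W(\vartheta,\vartheta')+W(\vartheta',\vartheta)$ the indicators cancel, leaving
\[
\frac1m\sum_t\sum_\sigma\frac{|\hp_t^{\vartheta}(\sigma)-\hp_t^{\vartheta'}(\sigma)|}{\hp_t^{\vartheta}(\sigma)+\hp_t^{\vartheta'}(\sigma)}
=\frac1m\sum_t\sum_\sigma\tanh\left(\frac12\left|\log\frac{\hp_t^{\vartheta}(\sigma)}{\hp_t^{\vartheta'}(\sigma)}\right|\right).
\]
At each time, the average over cells of $\chi\log(\hp_t^\vartheta/\hp_t^{\vartheta'})$ is the difference between the two weights $w_{t,S}$. Hence some cell has an absolute log ratio of at least $|\vartheta-\vartheta'|-2\sqrt\tau$. By the definition of the pilot,
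\[
\tanh\frac{|\hat\vartheta-\vartheta^\ast|-2\sqrt\tau}2
\le W(\hat\vartheta,\vartheta^\ast)+W(\vartheta^\ast,\hat\vartheta)
\le2\max_{\vartheta'}W(\vartheta^\ast,\vartheta')\le C\sqrt\tau .
\]
For small $\tau$ this implies $|\hat\vartheta-\vartheta^\ast|\le C\sqrt\tau$, and the lemma follows.
\end{proof}

\subsection{Accuracy of the Correction}

\begin{proof}[Proof of Lemma \ref{lem:correct}]
By \eqref{eq:id}, we have $\hat\theta_S-\theta_S=\frac1m\sum_tY_t$, where
\[
Y_t=\frac1q\left(\frac{\chi(\x_S^{(t)})}{\hp_t(\x_S^{(t)})}-\sum_\sigma\chi(\sigma)\Delta_t(\sigma)\right).
\]
Since $\sum_\sigma\chi(\sigma)=0$,
\[
\E_t^SY_t=\frac1q\sum_\sigma\chi(\sigma)\big(\rho_t(\sigma)-1-\Delta_t(\sigma)\big),
\qquad\text{so}\qquad |\E_t^SY_t|\le b_t .
\]
Both $p_t$ and $\hp_t$ are at least $cR^{-2}$, so $|\Delta_t|\le C\Lambda\le CR$. With \eqref{eq:moments}, this gives $|Y_t|\le CR^2$ and $\E_t^SY_t^2\le CR^2(1+b_t)$. Apply Lemma \ref{lem:mart} to $Y_t$ and to $-Y_t$, with $\mu=\tau/R^2$. With probability at least $1-2e^{-u}$,
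\[
|\hat\theta_S-\theta_S|\le\bar b+C\tau(1+\bar b)+\frac{R^2u}{m\tau}\le C(\bar b+\tau).\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}

We used two standard facts, whose short proofs we include. The first is the regret bound for exponentiated gradient updates; see \cite{KW}.

\begin{lemma}\label{lem:regret}
Let $g_1,\dots,g_m\in\mathbb R^k$ be arbitrary, let $G_t=\sum_{s<t}g_s$, and let $B,\eta>0$. Set $w_{t,j}=-B\sinh(\eta G_{t,j})/\sum_l\cosh(\eta G_{t,l})$. Then for every $v$ with $\|v\|_1\le B$,
\[
\sum_t\langle g_t,w_t-v\rangle\le B\left(\frac{\log(2k)}\eta+\frac\eta2\sum_t\|g_t\|_\infty^2\right).
\]
\end{lemma}

\begin{proof}
Let $\Phi_t=\sum_{j}\sum_{s=\pm1}e^{-s\eta G_{t,j}}$, so that $\Phi_1=2k$. Draw $(j,s)$ with probability proportional to the corresponding summand. Then $sg_{t,j}$ has mean $\langle g_t,w_t\rangle/B$, and Hoeffding's lemma gives
\[
\log\Phi_{t+1}-\log\Phi_t\le-\frac\eta B\langle g_t,w_t\rangle+\frac{\eta^2}2\|g_t\|_\infty^2 .
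\]
Sum over $t$, and use $\log\Phi_{m+1}\ge\eta\|G_{m+1}\|_\infty\ge-\frac\eta B\langle G_{m+1},v\rangle$.
\end{proof}

The second is a form of Freedman's inequality \cite{Freedman}.

\begin{lemma}\label{lem:mart}
Let $Y_t$ be $\G_t$-measurable, and let $\mu>0$ be a constant with $\mu|Y_t|\le1$. For every $u>0$, with probability at least $1-e^{-u}$,
\[
\sum_t(Y_t-\E_tY_t)\le\mu\sum_t\E_tY_t^2+\frac u\mu .
\]
\end{lemma}

\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E_te^{\mu Y_t}\le\exp(\mu\E_tY_t+\mu^2\E_tY_t^2)$. Hence $\exp\sum_t\big(\mu Y_t-\mu\E_tY_t-\mu^2\E_tY_t^2\big)$ has expectation at most one. Apply Markov's inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:fast}}\label{app:fast}

We fit one forecast per unit and assemble the block forecasts from these. No pilot is needed, and one half of the trajectory suffices. We keep the notation of Appendix \ref{app:main}.

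\begin{proof}
\textit{Step 1: Forecasts for single units.} For each $i\in[N]$, use \eqref{eq:grad} with the block $\{i\}$. Update the weights of all $M\ni i$ with $|M|\le r$ by the second formula of \eqref{eq:weights}, with $B=\lambda$. Define the fitted local field, the true local field and their difference by
\[
\hat h_{t,i}=\sum_{M\ni i}w_{t,M}\,y^{M\setminus\{i\}},\qquad
h_{t,i}=\alpha_i^{(t)}+\sum_{M\ni i}\theta_M\,y^{M\setminus\{i\}},\qquad
\zeta_{t,i}=h_{t,i}-\hat h_{t,i}.
\]
The proof of Lemma \ref{lem:drift} used only admissibility, the representation \eqref{eq:block}, and the fact that the true coefficients are a valid comparator in Lemma \ref{lem:regret}. All three hold here. Thus $\bar Q\le C\Lambda\eta(1+\bar b)$ with probability at least $1-e^{-u}$.

For this block $\hp_t\ge e^{-2\lambda}/2$. Since $\rho-1-\log\rho\le(\rho-1)\log\rho$, inequality \eqref{eq:jensen} gives $b_t\le Ce^\lambda Q_t$. Also $\Lambda e^\lambda\eta\le\tau$, which is small, so $\bar Q\le C\Lambda\eta$. Evaluating \eqref{eq:Q} gives
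\[
Q_t=\frac{2\zeta_{t,i}\sinh\zeta_{t,i}}{\cosh h_{t,i}}\ge ce^{-\lambda}\zeta_{t,i}^2 .
\]
We conclude that
\begin{equation}\label{eq:single}
\frac1m\sum_t\E_t\zeta_{t,i}^2\le C\tau .
\end{equation}

\textit{Step 2: Forecasts for blocks.} Fix a maximal set $S$. View the local fields as multilinear functions of $\sigma=\x_S$, with all other coordinates at their observed values. Let $\sigma^{[i]}$ be $\sigma$ with its coordinates $j<i$ set to zero. Assigning each monomial to its first index in $S$ shows that
\[
p_t(\sigma)\propto\exp\sum_{i\in S}\sigma_ih_{t,i}(\sigma^{[i]}).
\]
Define $\hp_t$ by the same formula with $\hat h_{t,i}$ in place of $h_{t,i}$. It is admissible, because $|\hat h_{t,i}|\le\lambda$. From now on $\rho_t$, $\Delta_t$ and $b_t$ refer to this forecast.

The value of a multilinear function at $\sigma^{[i]}$ is an average of its values on cells. Therefore $\max_\sigma|\Delta_t(\sigma)|\le2\sum_{i\in S}\max_\sigma|\zeta_{t,i}(\sigma)|$. Using $\rho_t\le CR^2$ and then $p_t\ge cR^{-2}$,
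\[
b_t\le CR^2\sum_{i\in S}\max_\sigma\zeta_{t,i}(\sigma)^2\le CR^4\sum_{i\in S}\E_t^S\zeta_{t,i}^2 .
\]
By \eqref{eq:single}, $\bar b\le CR^4\tau$. Lemma \ref{lem:correct} now shows that \eqref{eq:est} has error at most $CR^5\sqrt{L/m}$, which is at most $\varepsilon$ under the hypothesis on $T$. The total failure probability is at most $(N+2N^r)e^{-u}\le\delta$.

\textit{Step 3: Running time.} The $N$ updates cost $O_r(n^r)$ per time step. Within the same budget we can compute all mixed partial derivatives of all the $\hat h_{t,i}$ at the observed point, since each monomial contributes to at most $2^{r-1}$ of them. Taylor's formula is exact for these polynomials, and it then gives each block forecast in $O_r(1)$ operations.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In both parts we change a model only on a rare event.

\begin{lemma}\label{lem:test}
Let $P_0$ be a distribution, and let $P_j\propto e^{v_j}P_0$ for $j=1,\dots,K$. Suppose that $|v_j|\le a\le4$ and $P_0(v_j\ne0)\le\pi$ for every $j$. Suppose that a test based on $T$ independent samples identifies each of $P_0,\dots,P_K$ with probability at least $1-\delta$, where $\delta\le1/4$. Then $T\ge c\log(K/\delta)/(\pi a^2)$ for a universal constant $c$.
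\end{lemma}

\begin{proof}
We have
\[
\mathrm{KL}(P_j\|P_0)\le\chi^2(P_j\|P_0)=\frac{\mathrm{Var}_0(e^{v_j})}{(\E_0e^{v_j})^2}\le e^{2a}(e^a-1)^2\pi\le C\pi a^2,
\]
where $\E_0$ and $\mathrm{Var}_0$ refer to $P_0$. Under $P_0$, some answer $j\ge1$ has probability at most $\delta/K$. Under $P_j$, that answer has probability at least $3/4$. By the data processing inequality,
\[
T\cdot\mathrm{KL}(P_j\|P_0)\ge\frac34\log\frac K\delta-\log2\ge\frac14\log\frac K\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textit{Part (a).} Let $P_0$ have independent spins, each with field $\lambda_0=\lambda-3\cdot2^{r-1}\varepsilon$. Then $\lambda_0\ge\max\{0,\lambda-1\}$. For each set $S$ of $r$ units, let
\[
v_S=3\varepsilon\prod_{i\in S}(1-x_i).
\]
The tilted model has width at most $\lambda$. Its only maximal set with a nonzero coefficient is $S$, and $|\theta_S|=3\varepsilon$. Either guarantee in the statement therefore identifies which of these models generated the data. We have $|v_S|\le3\cdot2^r\varepsilon\le3/2$. Moreover, $v_S\ne0$ only if all spins in $S$ equal $-1$, which has $P_0$-probability at most $e^{-2r\lambda_0}\le e^{2r}e^{-2r\lambda}$. Apply Lemma \ref{lem:test} with $K=\binom Nr\ge N$.

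\textit{Part (b).} First consider a clique on $d+1$ vertices with all couplings equal to $\beta$ and no field. We bound the probability of
\[
\mathcal A=\{x_1\ne x_2,\ x_3\ne x_4\}.
\]
Up to a global sign change, a configuration in $\mathcal A$ has $j+2\le(d+1)/2$ negative spins. One lies in $\{1,2\}$, one in $\{3,4\}$, and $j$ among the other $d-3$ vertices. The number of edges whose endpoints disagree is
\[
(j+2)(d-1-j)=2(d-1)+j(d-3-j)\ge2(d-1)+\frac{j(d-3)}2 .
\]
Comparing with the two constant configurations gives
\[
\mathbb P(\mathcal A)\le4e^{-4\beta(d-1)}\big(1+e^{-\beta(d-3)}\big)^{d-3}\le4e\cdot e^{-4\beta(d-1)},
\]
where the last step uses $\beta(d-3)\ge\log d$.

Now set $\theta_{13}=0$ and $\theta_{24}=\beta-\varepsilon$. This changes every probability by a factor of at most $e^{2(\beta+\varepsilon)}$. In the modified clique, therefore, $\mathbb P(\mathcal A)\le Ce^{-\beta(4d-6)}$.

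Let $P_0$ consist of $K=\lfloor N/(d+1)\rfloor$ disjoint modified cliques, with the remaining vertices isolated. Let $v_k=\varepsilon(x_1-x_2)(x_3-x_4)$, evaluated on the $k$-th clique. After this tilt, that clique has
\[
\theta_{13}=\varepsilon,\qquad\theta_{24}=\beta,\qquad\theta_{14}=\theta_{23}=\beta-\varepsilon .
\]
All $K+1$ models thus belong to the class, and their graphs are distinct. Finally, $|v_k|\le4\varepsilon\le4$, and $v_k$ vanishes outside the event $\mathcal A$ of the $k$-th clique. Lemma \ref{lem:test} gives the result.
\end{proof}

\end{document}
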